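# Greedy Learning of Markov Network Structure Beyond the Condensation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-range correlations are usually regarded as an obstacle to learning the graph of a Markov random field. We show that they can be exactly what makes the problem tractable. We study the diluted $k$-spin model, a locally tree-like random factor graph on $p$ variables with interactions of even order $k\ge4$. We prove that structure learning in this model has a sharp computational threshold, located at the condensation phase transition. At every higher temperature, a statistical query algorithm needs $\Omega(p^{k-1})$ queries of constant tolerance to find even one edge, which is the cost of exhaustive search. At every lower temperature, a greedy algorithm recovers all but an arbitrarily small fraction of the 2-core, using $O(\log p)$ independent samples and $O(p^2\log p)$ time. The analysis of the algorithm rests on a sufficient condition that applies to arbitrary binary distributions and involves neither girth, degree nor correlation decay.

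## 1 Introduction

The graph of a Markov random field (MRF) records which variables interact directly. Structure learning asks for this graph, given independent samples. If every interaction involves at most $k$ of the $p$ variables, a search over sets of $k$ variables solves the problem. The main computational question is when this search can be avoided.

Netrapalli, Banerjee, Sanghavi and Shakkottai (2012) proposed growing each neighborhood one node at a time, always adding the node that most reduces conditional entropy. Their running time is nearly quadratic, whatever the order of the interactions. Their guarantee assumes a factor graph of large girth, correlation decay, and a non-degeneracy condition under which each neighbor is informative by itself. In support of the second assumption they cite Bento and Montanari (2011), who found that several fast algorithms fail once correlations become long-range. This suggests a question about the problem itself: does a phase transition of the model change the computational complexity of learning its graph?

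We prove that it does, and in the direction opposite to the one these papers suggest. Let $\beta_c$ be the inverse temperature at which the diluted $k$-spin model condenses.

- For every $\beta<\beta_c$, no statistical query algorithm improves on exhaustive search (Theorem 3).
- For every $\beta>\beta_c$, a greedy algorithm learns almost all of the 2-core in time $O(p^2\log p)$ (Theorem 2). It can be run with $O(p^2)$ statistical queries.

The 2-core is typically most of the graph. For $k=4$ and average degree $8$ it holds more than $99.8\%$ of the factors. Some such restriction is necessary, because isolated factors remain hard at every temperature.

The reason for the transition is as follows. A parity factor induces no correlation between two of its variables if the product of the others is unbiased. Beyond $\beta_c$, the distribution concentrates on a few states, and within each state the variables are biased. The same effect correlates a typical node with linearly many non-neighbors, so thresholding correlations does not give a short list of candidates. We show that greedy selection does.

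Section 2 defines the model and Section 3 gives the algorithm. Section 4 proves a sufficient condition for general models, and Section 5 verifies it for $\beta>\beta_c$. Section 6 proves the lower bound, and Section 7 discusses limitations. Several supporting proofs are in the Appendix.

### 1.1 Related Work

For pairwise models, Bresler (2015) showed that bounded-degree Ising models can be learned in nearly quadratic time at any temperature, so the failures found by Bento and Montanari are not inherent. For interactions of order $k$, the algorithms of Klivans and Meka (2017) and Hamilton, Koehler and Moitra (2017) take time $p^{\Theta(k)}$. The same is true of the low-temperature guarantees for random models of Chandrasekaran and Klivans (2024). Bresler, Gamarnik and Shah (2014) proved a statistical query lower bound using a single hidden parity. Gaitonde, Moitra and Mossel (2025) avoid that barrier by observing Glauber dynamics instead of independent samples. Risteski and Vuong (2026) prove a computational transition for the different task of learning to sample. We know of no earlier sharp computational threshold in temperature for structure learning, and of no earlier algorithm for the diluted $k$-spin model that uses independent samples and has an exponent independent of $k$.

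That biases expose parities is the basis of smoothed learning (Kalai, Samorodnitsky and Teng, 2009; Chandrasekaran and Klivans, 2025), where a random external field is imposed. Our model has no field. Our selection rule is forward regression, analyzed by Das and Kempe (2011) and used for Gaussian models by Johnson, Jalali and Ravikumar (2012). Loh and Wainwright (2013) study inverse covariances of discrete models.

The condensation transition was predicted by Krzakala et al. (2007). Coja-Oghlan et al. (2018) located it for this model by a variational formula. They proved that the overlap of two samples vanishes below the threshold, and fails to vanish at points arbitrarily close above it. We need exponential tails below the threshold, and large overlaps at every point above it, and we prove both. The tools we borrow are interpolation (Franz and Leone, 2003; Panchenko and Talagrand, 2004), the cavity scheme of Aizenman, Sims and Starr (2003), pinning (Montanari, 2008; Raghavendra and Tan, 2012), and planting (Achlioptas and Coja-Oghlan, 2008).

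## 2 Preliminaries

Fix an even $k\ge4$ and reals $d,\beta>0$. Put $V=\{1,\dots,p\}$ and $\alpha=d/k$. For a set or tuple $B$ of nodes, write $x_B=\prod_{i\in B}x_i$. Inside an entropy or a mutual information, $X_B$ instead denotes the vector of variables. Constants may depend on $k,d,\beta$, but never on $p$.

**Definition 1 (Diluted $k$-spin model).** A *factor* is a tuple $e\in V^k$ with a coupling $J_e$. Draw a $\mathrm{Poisson}(\alpha p)$ number of independent factors, with uniform tuples and standard Gaussian couplings, and delete those that repeat a node. The resulting collection $G$ defines
$$P_G(x)\propto\exp\Big(\beta\sum_{e\in G}J_ex_e\Big),\qquad x\in\{\pm1\}^V .$$
The neighborhood $N(i)$ consists of the nodes that share a factor with $i$.

Omitting the deletion gives the *model with repetitions*. The model of Definition 1 is this model conditioned on having nothing to delete, an event of probability at least $e^{-\alpha k^2}$. Upper bounds on probabilities therefore transfer, at the cost of a constant factor.

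We write $\langle\cdot\rangle_G$ for expectation over independent samples from $P_G$, and $\mathbb P,\mathbb E$ for the randomness of $G$. Let
$$t_e=\tanh\beta J_e,\qquad \tau=\mathbb E\,t_e^2<1,\qquad L(G)=2^{-p}\sum_x\prod_{e\in G}(1+t_ex_e).$$
The *overlap* is $R(x,y)=p^{-1}\sum_ix_iy_i$, and $R$ alone denotes the overlap of two samples. The average of $\langle X_B\rangle^2$ over $B\in V^s$ is $\langle R^s\rangle$.

We use three standard facts, the last two for the model with repetitions.

*Adding factors.* If $G'$ is $G$ with a set $F$ of factors added, and $\omega=2\beta\sum_{f\in F}|J_f|$, then
$$e^{-\omega}\le P_{G'}(x)/P_G(x)\le e^{\omega},\qquad e^{-\omega}\le L(G')/L(G)\le e^\omega. \tag{1}$$

*The Mecke formula.* We have $\mathbb E\sum_{e\in G}H(e,G-e)=\alpha p\,\mathbb E H(e,G)$, where $e$ on the right is a fresh random factor.

*Local structure.* To explore to depth $\ell$ from a root is to reveal every factor that contains a node at distance less than $\ell$ from it. These nodes are *interior*, and the other nodes reached form the *boundary*. The explorations from a fixed number of uniform roots can be coupled, with probability $1-o(1)$, to independent trees with independent uniform node labels. In these trees, each interior node has $\mathrm{Poisson}(d)$ child factors, and each factor has $k-1$ children. Given the exploration, the other factors form the original Poisson process restricted to tuples that avoid the interior.

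The next two propositions are proved in the Appendix.

**Proposition 1.** *Let $G$ be a Poisson process of factors whose intensity is at most twice that of the model with repetitions. Suppose that adding a factor $e$ changes $H(G)$ by at most $C(1+|J_e|)$. Then for each $\eta>0$ there is $c>0$ with $\mathbb P(|H-\mathbb EH|>\eta p)\le2e^{-cp}$.*

**Proposition 2.** *In the model with repetitions, let $D_p=-\mathbb E\log L(G)$ and $Q_p=\mathbb E\langle R^k\rangle_G$. The limit $g(\beta)=\lim_pD_p/p$ exists. Uniformly for $(\alpha,\beta)$ in a compact subset of $(0,\infty)^2$,*
$$0\le\partial_\alpha D_p\le CpQ_p,\qquad \partial_\beta D_p\ge cpQ_p. \tag{2}$$
*If $d>k$, then $g$ is not identically zero.*

**Definition 2 (Condensation threshold).** $\beta_c=\sup\{\beta\ge0:g(\beta)=0\}$.

This is the point where the free energy leaves its high-temperature formula. Since $g$ is nondecreasing, $\beta_c$ is finite for $d>k$. Proposition 4 below implies $\beta_c\ge d^{-1/2}$.

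**Definition 3 (2-core).** The *2-core* is the largest set of factors in which no node occurs exactly once. We write $N_{\rm core}(i)$ for the nodes that share a factor of the 2-core with $i$.

Let $\phi(q)=1-\exp(-dq^{k-1})$, and let $\rho$ be its largest fixed point. For $\beta>\beta_c$ we will see that $\phi(q)>q$ for some $q\in(0,1)$. In that case the 2-core contains a fraction $\rho^k+o(1)$ of the factors (Molloy, 2005).

**Definition 4 (Statistical queries; Kearns, 1998).** A query is a function $\varphi:\{\pm1\}^V\to[-1,1]$. An oracle of tolerance $\zeta$ may return any number within $\zeta$ of $\langle\varphi\rangle_G$. Queries may be adaptive, and computation is unrestricted.

## 3 The GaussianGreedy$(\epsilon)$ Structure Learning Algorithm

Let $\Sigma$ be the matrix of second moments of $X$, and put $K=\Sigma+I$. Define
$$\sigma^2(i\mid S)=K_{ii}-K_{iS}K_{SS}^{-1}K_{Si}\in[1,2].$$
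This is the conditional variance of a Gaussian vector with covariance $K$. We apply the selection rule of Netrapalli et al. to that Gaussian vector. We then prune using the entropies of the discrete variables, as they suggest in their discussion. Hats denote empirical quantities.

**Algorithm 1: GaussianGreedy$(\epsilon)$**, for $0<\epsilon\le1$.

1. For each $i$, start from $S(i)=\emptyset$. Find the node $j\notin S(i)\cup\{i\}$ that minimizes $\widehat\sigma^2(i\mid S(i)\cup\{j\})$. If adding it lowers $\widehat\sigma^2$ by more than $\epsilon$, add it and repeat.
2. For each $i$, let $U(i)=\big(S(i)\cup\bigcup_{j\in S(i)}S(j)\big)\setminus\{i\}$.
3. If fewer than $\sqrt p$ nodes $j$ have $|\widehat\Sigma_{ij}|>\epsilon$, output $\widehat N(i)=\emptyset$. Otherwise output
$$\widehat N(i)=\{j\in U(i):\widehat H(X_i\mid X_{U(i)\setminus j})-\widehat H(X_i\mid X_{U(i)})>\epsilon\}.$$

Call a run *accurate* if every $\widehat\Sigma_{ij}$, $\widehat\sigma^2$ and $\widehat H$ that it uses is within $\epsilon/4$ of the true value. Call a set $A\subseteq V$ a *symmetry* if flipping all its variables preserves the distribution.

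**Lemma 1.** *For fixed $\epsilon$, a run on $O(\log p)$ samples is accurate with probability at least $1-1/p$, and takes time $O(p^2\log p)$. An accurate run can also be made with $O(p^2)$ statistical queries of constant tolerance. In an accurate run, if $A$ is a symmetry and $i\notin A$, then $U(i)\cap A=\emptyset$.*

*Proof.* In an accurate run, each accepted node lowers the true $\sigma^2$ by more than $\epsilon/2$. Hence $|S(i)|\le2/\epsilon$, and every quantity used is a uniformly continuous function of a marginal on $O(\epsilon^{-2})$ nodes. Hoeffding's inequality and a union bound over all such marginals give the sample bound. The time is dominated by computing $\widehat\Sigma$. The queries needed are the entries of $\Sigma$ and the marginals on the sets $U(i)\cup\{i\}$.

If $A$ is a symmetry, then $\Sigma$ vanishes between $A$ and its complement. Starting outside $A$, a node of $A$ therefore has true gain zero and is never accepted. ∎

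## 4 Sufficient Conditions for General Binary Graphical Models

### 4.1 Non-Degeneracy

In a model with a single parity factor, any $k-1$ variables are independent, so greedy selection cannot start. Now suppose that the rest of the model biases the product of $k-2$ of these variables. The remaining two become correlated. Other factors may cancel this correlation, and so may the nodes selected earlier. Our condition asks only that the pair be visible for *some* value of a few coefficients, which may be far from their true value.

Let $\mu$ be any distribution on $\{\pm1\}^V$, and let $e_1,\dots,e_r$ be tuples. For $\theta\in\mathbb R^r$ put
$$P_\theta(x)\propto\mu(x)\exp\Big(\sum_j\theta_jx_{e_j}\Big),$$
with expectation $E_\theta$ and second moments $\Sigma(\theta)$.

**Definition 5 (Exposed pair).** A pair $(a,b)$ of distinct nodes is *$(M,\kappa)$-exposed* if, for some $\theta^*\in[-M,M]^r$, the set $\{a,b\}$ is a symmetry of $P_{\theta^*}$ and $|\Sigma_{ab}(\theta^*)|\ge\kappa$.

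### 4.2 Guarantees for the Recovery of an Edge

**Theorem 1.** *Fix $r,M,\kappa,\delta>0$ and a probability density $\pi$ on $\mathbb R^r$. There is $\epsilon_0>0$, depending only on these, with the following property. If $(a,b)$ is $(M,\kappa)$-exposed, then for all $\theta$ outside a set of $\pi$-measure at most $\delta$, every accurate run on $P_\theta$ with $\epsilon\le\epsilon_0$ has $b\in S(a)$.*

For $U\subseteq V\setminus\{a\}$, define
$$f_\theta(U)=\min_{\operatorname{supp}w\subseteq U}\ E_\theta(X_a-w\cdot X)^2+\|w\|_2^2,$$
and let $w^U(\theta)$ be the minimizer. Then $\sigma^2(a\mid U)=1+f_\theta(U)$. Strong convexity gives
$$\|w^U-w^{U'}\|_2^2\le f_\theta(U)-f_\theta(U')\qquad\text{for }U\subseteq U'. \tag{3}$$

Two lemmas drive the proof. Lemma 2 shows that for a fixed $U$, the coefficient of $b$ is rarely small. The set chosen by the algorithm depends on $\theta$, so Lemma 3 supplies a fixed set to compare it with.

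**Lemma 2.** *There is $\eta>0$, depending only on $r,M,\kappa,\delta,\pi$, such that:*

*(i) if $|\Sigma_{ab}|\ge\kappa$ somewhere on $[-M,M]^r$, then $\pi(|\Sigma_{ab}|\le\eta)\le\delta/2$;*

*(ii) if $(a,b)$ is $(M,\kappa)$-exposed and $b\in U$, then $\pi(|w_b^U|\le\eta)\le\delta/2$.*

*Proof.* Let $\Omega=\{\theta\in\mathbb C^r:\sum_j|\operatorname{Im}\theta_j|<\pi/8\}$. On $\Omega$, both $\exp(\sum_j\theta_jx_{e_j})$ and its $\mu$-mean have argument in $(-\pi/8,\pi/8)$. Their ratio $Y$ therefore satisfies $\operatorname{Re}Y\ge|Y|/\sqrt2$. Since $E_\mu Y=1$, we get $E_\mu|Y|\le\sqrt2$. So $\Sigma_{ab}$ extends holomorphically to $\Omega$, with modulus at most $\sqrt2$.

For complex $w$, the number $\bar w^{\top}\Sigma w=E_\mu[Y|w\cdot X|^2]$ has nonnegative real part. Hence $(\Sigma+I)_{UU}$ is invertible, and $w^U=(\Sigma+I)_{UU}^{-1}\Sigma_{Ua}$ is holomorphic. Multiply its defining equation by $\overline{w^U}$ and take real parts. With $s^2=E_\mu[|Y|\,|w^U\cdot X|^2]$, this gives
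$$s^2/\sqrt2+\|w^U\|_2^2\le2^{1/4}s,$$
so $\|w^U\|_2\le1$. At an exposing point $\theta^*$, both $a$ and $b$ are uncorrelated with all other nodes, so $w_b^U(\theta^*)=\Sigma_{ab}(\theta^*)/2$.

Both functions thus belong to the class of holomorphic functions on $\Omega$ that are bounded by $\sqrt2$ and reach modulus $\kappa/2$ on $[-M,M]^r$. By Montel's theorem, this class is compact under locally uniform convergence. Suppose it contained functions $u_n$ with $\pi(|u_n|\le1/n)>\delta/2$. A subsequential limit would vanish on a subset of $\mathbb R^r$ of positive measure, and hence identically. But the zero function is not in the class. ∎

**Lemma 3.** *For each box $\Theta\subset\mathbb R^r$ and $\gamma>0$, there is a set $U\ni b$, of size bounded in terms of $\Theta$ and $\gamma$ only, such that*
$$f_\theta(U)-f_\theta(U\cup S)\le\gamma\qquad\text{for all }\theta\in\Theta\text{ and }|S|\le4|U|/\gamma .$$

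*Proof.* We have $P_{\theta'}\le e^{2\|\theta-\theta'\|_1}P_\theta$ and $0\le f_\theta\le1$. So $\Theta$ has a finite net $\mathcal N$, depending only on $\Theta$ and $\gamma$, such that moving to the nearest net point changes every $f_\theta(U)$ by at most $\gamma/3$.

Start from $U=\{b\}$. Whenever some $\theta$ and $S$ violate the claim, replace $U$ by $U\cup S$. Each replacement lowers $\sum_{\theta\in\mathcal N}f_\theta(U)$ by at least $\gamma/3$, and multiplies $|U|$ by at most $1+4/\gamma$. There are at most $3|\mathcal N|/\gamma$ replacements. ∎

*Proof of Theorem 1.* Take $\eta$ from Lemma 2, put $\gamma=\eta^2/4$, and choose a box with $\pi(\Theta)\ge1-\delta/2$. Take $U$ from Lemma 3 and put $\lambda=\gamma/(2|U|)$. The bound on $|U|$ lets us fix $\epsilon_0\le\lambda/2$ in advance. Outside a set of measure $\delta$, we have $\theta\in\Theta$ and $|w_b^U(\theta)|>\eta$. Fix such a $\theta$.

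As long as some node has true gain above $\lambda$, an accurate run continues and gains at least $\lambda/2$. It therefore reaches a set $S$ with $|S|\le2/\lambda=4|U|/\gamma$ at which every gain is at most $\lambda$.

For $j\notin S\cup\{a\}$, let $c_j=E_\theta[(X_a-w^S\cdot X)X_j]$. Since $K_{jj}=2$, the gain of $j$ is at least $c_j^2/2$. Since $K\succeq I$,
$$f_\theta(S)-f_\theta(S\cup U)\le\sum_{j\in U\setminus S}c_j^2\le2\lambda|U|=\gamma .$$
By (3) and Lemma 3, both $w^S$ and $w^U$ are within $\sqrt\gamma=\eta/2$ of $w^{S\cup U}$. Hence $w^S_b\ne0$, and so $b\in S$. ∎

## 5 Guarantees for the Recovery of a Diluted Spin Glass

**Theorem 2.** *Let $\beta>\beta_c$ and $\delta>0$. There are constants $\epsilon,C>0$ such that the following holds for all large $p$, with probability at least $1-\delta$ over $G$ and the samples. Given $\lceil C\log p\rceil$ samples from the diluted $k$-spin model, GaussianGreedy$(\epsilon)$ runs in time $O(p^2\log p)$ and returns*
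$$N_{\rm core}(i)\subseteq\widehat N(i)\subseteq N(i)$$
*for all but $\delta p$ nodes $i$. The same guarantee holds with $O(p^2)$ statistical queries of constant tolerance.*

We work in the model with repetitions throughout this section. Section 5.1 shows that the overlap is large with non-negligible probability. Section 5.2 deduces that the relevant pairs are exposed, and Section 5.3 completes the proof.

### 5.1 Long-Range Order in the Condensed Phase

Say that $Z_p\ge0$ is *bounded below in probability* if $\lim_{\gamma\downarrow0}\limsup_p\mathbb P(Z_p\le\gamma)=0$.

**Proposition 3.** *If $\beta>\beta_c$, then $\langle R^2\rangle_G$ is bounded below in probability.*

A small overlap would not suffice. A factor passes a bias to its parent when all $k-1$ of its children are biased, so the density of biased nodes evolves along the tree by the map $\phi$. Small densities die out. To find those that do not, let
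$$\psi(q)=-q^{1-k}\log(1-q)=\sum_{j\ge1}q^{j+1-k}/j .$$
On $(0,1)$ this function is strictly convex, exceeds $1$, and diverges at both ends. Moreover, $\phi(q)>q$ exactly when $\psi(q)<d$. These $q$ form an open interval which, if nonempty, has right endpoint $\rho$. For each such $q$, the iterates of $\phi$ satisfy
$$\phi^\ell(q)\uparrow\rho,\qquad\phi^\ell(1)\downarrow\rho. \tag{4}$$
The next result says that the overlap reaches this interval as soon as $\beta$ exceeds $\beta_c$.

**Proposition 4.** *If $\beta>\beta_c$, then $d\tau\ge\min\psi$. Moreover, there is $q_1\in(0,1)$ with $\phi(q_1)>q_1$ such that*
$$W(G)=\langle\mathbf 1\{|R|\ge q_1\}\rangle_G$$
*is bounded below in probability.*

Both propositions are proved in the Appendix. Neither assumes anything about the pattern of replica symmetry breaking.

### 5.2 Non-Degeneracy in Models with Long-Range Order

Biases in different states may cancel. The next lemma, also proved in the Appendix, shows that the coefficients of a few random factors can select one state. Only the analysis makes this selection.

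**Lemma 4.** *For all $q_1,\gamma,\eta>0$ there are $m$ and $M\ge1$ with the following property. Let $\mu$ be any distribution with $\mu^{\otimes2}(|R|\ge q_1)\ge\gamma$, and form the family $P_\theta$ from $\mu$ and $m$ independent uniform $k$-tuples. With probability at least $1-\eta$, there are $\theta\in[-M,M]^m$ and $h\in[-1,1]^V$ such that $R(h,h)\ge q_1-\eta$ and, for every even $s$,*
$$p^{-s}\sum_{B\in V^s}(E_\theta X_B-h_B)^2\le s\eta .$$

A *witness* for a node is a subtree of its depth-$\ell$ exploration tree that contains the root and gives each of its interior nodes exactly one child factor, with all the children of that factor. It has $(k-1)^\ell$ boundary nodes. A node is *$\ell$-live* if it has a witness. This has probability $\phi^\ell(1)+o(1)$.

**Proposition 5.** *Let $\beta>\beta_c$ and $\delta>0$. There are $\ell\ge1$ and $\epsilon_0>0$ such that each of the following events has probability at most $\delta$ for large $p$.*

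*(i) For a fresh factor $e=(a,b,c_1,\dots,c_{k-2})$, all the $c_j$ are $\ell$-live in $G$, but some accurate run on $P_{G+e}$ with $\epsilon\le\epsilon_0$ has $b\notin S(a)$.*

*(ii) Two uniform nodes $c_1,c_2$ are $\ell$-live, but $|\langle X_{c_1}X_{c_2}\rangle_G|\le2\epsilon_0$.*

*Proof.* It suffices to obtain the bound $O(\delta)$. Choose $q_0<q_1$ with $\phi(q_0)>q_0$, and put $\lambda=\sqrt{(q_1-q_0)/2}$. By (4), choose $\ell$ with $\phi^\ell(1)-\phi^\ell(q_0)\le\delta$. We first prove (i).

*Selecting a state.* Explore $G$ to depth $\ell$ from all $k$ nodes of $e$, and let $G'$ consist of the unexplored factors. By Proposition 4 and (1), there are constants $n_0,\gamma$ such that, with probability $1-O(\delta)$, the explorations are disjoint trees with at most $n_0$ nodes in total, and $W(G')\ge\gamma$. Take $m,M$ from Lemma 4 with
$$\eta=\min\{\lambda^2,\ \delta\lambda^{2n_0}/(n_02^{n_0+2})\}.$$

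Remove $m$ uniformly chosen factors from $G'$, leaving $G''$. A Poisson variable with mean of order $p$ is within $o(1)$ in total variation of its shift by $m$. At a cost of $o(1)$ we may therefore assume the following, conditionally on the shapes of the trees and their interior labels: $G''$ has the law of $G'$, and the removed tuples and the boundary labels are uniform, mutually independent, and independent of $G''$. Apply Lemma 4 to $\mu=P_{G''}$ and the removed tuples. With probability $1-O(\delta)$, it gives $\theta$ and $h$ that do not depend on the boundary labels.

*Finding biased witnesses.* Mark a node $v$ if $|h_v|\ge\lambda$. The marked fraction is at least $R(h,h)-\lambda^2\ge q_0$. By Markov's inequality and a union bound over at most $2^{n_0}$ sets, except with probability $\delta$, every even-sized set $B$ of marked boundary nodes has
$$|E_\theta X_B|\ge\lambda^{n_0}/2. \tag{5}$$
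The boundary marks dominate independent marks of density $q_0$. With the latter, a root has a witness with fully marked boundary with probability $\phi^\ell(q_0)$. So, except with probability $O(\delta)$, every live $c_j$ has such a witness. When all the $c_j$ are live, let $B$ be the union of these boundaries. Its size is even because $k-2$ is even.

*Exposing the pair.* Consider the family with base $P_{G''}$ whose variable factors are $e$, the explored factors and the $m$ removed factors. Define $\theta^*$ to be $1$ on $e$ and on the chosen witnesses, $0$ on the other explored factors, and $\theta$ on the removed factors.

Under $\theta^*$, the nodes $a$ and $b$ occur only in $e$, so $\{a,b\}$ is a symmetry. Summing out the interior variables, from the roots downward, gives
$$\Sigma_{ab}(\theta^*)=(\tanh1)^{n_1}E_\theta X_B,$$
where $n_1\le n_0$ counts $e$ and the witness factors. By (5), the pair is $(M,\kappa)$-exposed with $\kappa=(\lambda\tanh1)^{n_0}/2$.

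Exposure depends only on $G''$ and the tuples of the variable factors. Given these, the true coefficients of the variable factors are independent $\mathcal N(0,\beta^2)$ variables, and there are at most $n_0+m$ of them. Theorem 1 now gives (i).

For (ii), make the same construction from the two roots $c_1,c_2$, without $e$. It gives $|\Sigma_{c_1c_2}(\theta^*)|\ge\kappa$, and Lemma 2(i) applies. ∎

### 5.3 Recovery of Neighborhoods

*Proof of Theorem 2.* By Lemma 1, we may assume that the run is accurate. By Markov's inequality, it suffices to make the failure probability of a uniform node $i$ arbitrarily small. Apply Proposition 5 with a small $\delta'$, and take $\epsilon\le\epsilon_0$. With probability $1-O(\delta')-o(1)$, the following hold.

- (a) The exploration from $i$ to depth $\ell+1$ is a tree with fewer than $\sqrt p$ nodes.
- (b) If $e\ni i$, the nodes $a,b\in e$ are distinct, and the other nodes of $e$ are $\ell$-live in $G-e$, then $b\in S(a)$.
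- (c) If $i$ is $\ell$-live, it passes the test in step 3 of the algorithm.

Here (b) follows from part (i) and the Mecke formula. Statement (c) follows from part (ii), because the fraction of $\ell$-live nodes converges in probability to $\phi^\ell(1)\ge\rho>0$.

For a factor $e\ni i$, call $c\in e$ *dead* if it is not $\ell$-live in $G-e$. Each child factor of a dead child $c$ has a child that is not $(\ell-1)$-live. Choosing such children recursively gives a set $A_c\ni c$ inside the subtree of $c$. This set meets $e$ once, and meets every other factor zero or two times. A factor of the 2-core has no dead node, since each of its nodes lies in another factor of the 2-core.

*Case 1: every factor at $i$ has a dead child.* Then $N_{\rm core}(i)=\emptyset$. The union of $\{i\}$ with one set $A_c$ for each factor at $i$ is a symmetry with fewer than $\sqrt p$ nodes. So step 3 outputs $\emptyset$.

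*Case 2: some factor $e_0$ at $i$ has no dead child.* Then $i$ passes the test, by (c). Call a factor at $i$ *visible* if it has at most one dead child. Let $N^\circ$ be the set of children of visible factors, so that $N_{\rm core}(i)\subseteq N^\circ\subseteq N(i)$. We show that $\widehat N(i)=N^\circ$.

A visible factor $e$ has at most one dead node, counting $i$. Indeed, either $e=e_0$, or $e_0$ makes $i$ live in $G-e$. Let $c$ be the dead node, or any node of $e$ if none is dead. By (b), we have $c\in S(i)\cup\{i\}$ and $e\setminus\{c\}\subseteq S(c)$. Hence $N^\circ\subseteq U(i)$.

Any other factor $e$ at $i$ has two dead children $c,c'$. Then $A_c\cup A_{c'}$ is a symmetry, so $U(i)$ avoids it by Lemma 1. Flipping $A_c$ alone changes only $x_e$. Summing over this flip shows that deleting $e$ does not change the law of the variables outside $A_c$. We may therefore delete all non-visible factors at $i$ without changing the marginal on $U(i)\cup\{i\}$.

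After the deletion, the neighborhood of $i$ is $N^\circ$. By the Markov property, step 3 discards every $j\in U(i)\setminus N^\circ$.

Now let $j\in N^\circ$ belong to the factor $e$. Given the variables in $U(i)\setminus\{j\}$, the pair $(X_i,X_j)$ has log odds ratio $\pm4\beta J_e$. Each of its four values has probability at least $\frac14\exp(-2\beta\sum_f|J_f|)$, where the sum is over the factors containing $i$ or $j$. So its conditional mutual information is at least a positive function of these couplings. For small $\epsilon$, this exceeds $2\epsilon$ for all $j\in N^\circ$, except with probability $\delta'$. Step 3 then keeps all of $N^\circ$. ∎

## 6 A Lower Bound Below the Threshold

In this section $G$ follows Definition 1, without repetitions.

**Theorem 3.** *Let $\beta<\beta_c$. There is a constant $C$ such that*
$$\mathbb E\langle X_S\rangle_G^2\le Cp^{1-k}\qquad\text{for every nonempty }S\subseteq V. \tag{6}$$
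*Consequently, there is an oracle of tolerance $\zeta$ against which any algorithm that makes $T$ queries and outputs a pair of nodes finds a pair of neighbors with probability at most $CT\zeta^{-2}p^{1-k}+C/p$.*

The proof uses two lemmas, proved in the Appendix. The first controls the overlap, and the second deduces a bound for large sets $S$. A recursion then handles small sets.

**Lemma 5.** *If $\beta<\beta_c$ and $\eta>0$, then $\mathbb E\langle\mathbf 1\{|R|>\eta\}\rangle_G\le e^{-cp}$ for some $c>0$ and all large $p$.*

Let $G_r$ consist of the factors contained in $\{1,\dots,r\}$. For a set $S$ of $s$ of these nodes, put $a_r(s)=\mathbb E\langle X_S\rangle^2_{G_r}$. Let $\ell=\lceil\log p\rceil$.

**Lemma 6.** *If $\beta<\beta_c$, then $a_r(s)$ is eventually smaller than any fixed power of $1/p$, uniformly for $s>\ell$ and $p-\ell^2\le r\le p$.*

*Proof of Theorem 3.* Let $p-\ell^2<r\le p$, and take $S\ni r$ of size $s\le\ell$. The number of factors of $G_r$ containing $r$ is Poisson with mean at most $d$. Summing over $x_r$ gives
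$$\langle X_S\rangle_{G_r}=\frac{L(G_{r-1})}{L(G_r)}\sum_{|F|\text{ odd}}\Big(\prod_{f\in F}t_f\Big)\Big\langle X_{S\setminus r}\prod_{f\in F}X_{f\setminus r}\Big\rangle_{G_{r-1}},$$
where $F$ ranges over sets of these factors. Square this identity, bound the prefactor by (1), and average over the signs of the couplings. The cross terms vanish. With $\Lambda=\mathbb Ee^{4\beta|J|}$ and $c_j=e^{d(\Lambda-1)}(d\Lambda)^j/j!$, we obtain
$$a_r(s)\le\sum_{j\ge1}c_j\,\mathbb E\,a_{r-1}(|S_j|). \tag{7}$$
Here $S_j$ is the symmetric difference of $S\setminus\{r\}$ and $j$ independent uniform $(k-1)$-subsets of $\{1,\dots,r-1\}$.

Put $\lambda=1+4\sum_jc_j$ and $b_r=\max_{1\le s\le\ell}\lambda^sa_r(s)$. Multiply (7) by $\lambda^s$, and note that $s-|S_j|\le jk$. There are three cases.

- The event $S_j=\emptyset$ has probability at most $\binom{r-1}{k-1}^{-1}$ and requires $s\le jk$. Its total contribution is $O(p^{1-k})$.
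- The event $|S_j|>\ell$ contributes $O(p^{-k})$ by Lemma 6, since $\lambda^\ell$ is polynomial in $p$.
- The rest contributes at most $b_{r-1}\sum_jc_j\mathbb E\lambda^{s-|S_j|}$. If the sets forming $S_j$ are disjoint, then $|S_j|>s$. They fail to be disjoint with probability at most $jk(\ell+jk)/(r-1)$. So this contribution is at most $(1/4+O(\ell/p))\,b_{r-1}$.

Thus $b_r\le b_{r-1}/2+O(p^{1-k})$. Iterating $\ell^2$ times from the trivial bound $\lambda^\ell$ gives $b_p=O(p^{1-k})$. With Lemma 6, this proves (6).

For $\xi\in\{\pm1\}^V$, replacing each $J_e$ by $\xi_eJ_e$ preserves the law of $G$ and multiplies $\langle X_S\rangle$ by $\xi_S$. Hence $\mathbb E\langle X_S\rangle\langle X_{S'}\rangle=0$ for $S\ne S'$. For a fixed query $\varphi$ with uniform mean $\bar\varphi$, Parseval's identity gives
$$\mathbb E(\langle\varphi\rangle_G-\bar\varphi)^2=\sum_{S\ne\emptyset}\widehat\varphi(S)^2\,\mathbb E\langle X_S\rangle^2\le Cp^{1-k}.$$

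Let the oracle answer $\bar\varphi$ whenever this is allowed. Fix the randomness of the algorithm, and consider the queries it makes when all answers are uniform means. These queries do not depend on $G$. By Chebyshev's inequality, all the uniform answers are allowed except with probability $CT\zeta^{-2}p^{1-k}$. When they are, the output is a fixed pair, and a fixed pair shares a factor with probability $O(1/p)$. ∎

**Remark 1.** The exponent $k-1$ is exact. With probability bounded away from zero, node $1$ lies in a factor that has $|J_e|\ge1$ and meets no other factor. Querying the $\binom{p-1}{k-1}$ parities of size $k$ through node $1$ then finds it.

**Remark 2.** Such isolated factors are hard at every $\beta$, so Theorem 2 cannot extend to the whole graph. Condition on the other factors and on the number $m=\Theta(p)$ of isolated ones. The latter are then uniform disjoint $k$-subsets of the $z\ge km$ remaining nodes. A set $S$ of $jk\ge k$ of these nodes has
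$$\mathbb E\langle X_S\rangle^2=\tau^j\binom mj\Big/\binom z{jk}=O(p^{1-k}),$$
because $\binom z{jk}\ge\binom mj^k$. Sets of other sizes give zero. The last two paragraphs of the proof now apply, with the model formed by the other factors in place of the uniform distribution.

## 7 Discussion

For the diluted $k$-spin model, the statistical query complexity of learning the 2-core falls from $\Omega(p^{k-1})$ to $O(p^2)$ exactly at condensation. On these locally tree-like factor graphs, long-range order supplies the non-degeneracy that greedy selection needs.

The lower bound is unconditional, but it concerns statistical query algorithms only. Outside that model, fast matrix multiplication is known to reduce the exponent for a single noisy parity by a constant factor (Valiant, 2015). The constants in Theorem 2 come from compactness and are not explicit. Our proofs use that $k$ is even and that the couplings have a density. Odd $k$, couplings $\pm1$, and the point $\beta=\beta_c$ are not covered.

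## Appendix

Unless stated otherwise, $G$ follows the model with repetitions.

**Proof of Proposition 1.** Write $G$ as the union of $p$ independent Poisson processes, each with a $1/p$ share of the intensity. Reveal them in turn. Each increment of the Doob martingale of $H$ is bounded by the sum of $C(1+|J_e|)$ over the new factors, plus the mean of that sum. The increments thus have uniformly bounded conditional exponential moments, and the martingale Bernstein inequality applies. ∎

**Proof of Proposition 2.** For a fresh factor $e$, write $t=t_e$ and $y=\langle X_e\rangle_G$, so that $\mathbb Ey^2=Q_p$. Adding $e$ multiplies $L$ by $1+ty$. By the symmetry of $t$,
$$\partial_\alpha D_p=-\tfrac p2\,\mathbb E\log(1-t^2y^2)\in[0,\ pQ_p\,\mathbb E\log\cosh\beta J].$$
With $y_e=\langle X_e\rangle_{G-e}$ we have $\langle X_e\rangle_G=(t_e+y_e)/(1+t_ey_e)$. Therefore
$$-\partial_\beta\log L=\sum_eJ_e(t_e-\langle X_e\rangle_G)=-\sum_e\frac{J_e(1-t_e^2)y_e}{1+t_ey_e}. \tag{8}$$
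The Mecke formula and symmetrization give
$$\partial_\beta D_p=\alpha p\,\mathbb E\frac{Jt(1-t^2)y^2}{1-t^2y^2}\ge cpQ_p .$$

For the limit, split $V$ into blocks of sizes $p_1,p_2$. Interpolate the intensity linearly from two independent models on the blocks to the model on $V$. Expanding the logarithm, the derivative of $-\mathbb E\log L$ along the interpolation is
$$\alpha\sum_{j\ge1}\frac{\mathbb Et^{2j}}{2j}\,\mathbb E\big\langle pZ_j^k-p_1Z_{j,1}^k-p_2Z_{j,2}^k\big\rangle .$$
Here $Z_j$ is the average over $V$ of the coordinatewise product of $2j$ samples, and $Z_{j,1},Z_{j,2}$ are its averages over the blocks. As $k$ is even, convexity makes each term nonpositive. So $D_p$ is subadditive, and $D_p/p$ converges.

Finally, $\beta^{-1}\log\sum_x\exp(\beta\sum_eJ_ex_e)$ is nonincreasing in $\beta$. If $g\equiv0$, it follows that $\beta^{-1}(\log2+\alpha\mathbb E\log\cosh\beta J)$ is nonincreasing, and so is at least its limit $\alpha\mathbb E|J|$. But as $\beta\to\infty$, the bracket equals $\alpha\beta\mathbb E|J|+(1-\alpha)\log2+o(1)$. This is a contradiction when $\alpha>1$. ∎

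The proofs of Propositions 3 and 4 remove one node. Let $v=p$, and let $G^-$ be $G$ without the factors containing $v$. Up to total variation $o(1)$, there are $\Delta\sim\mathrm{Poisson}(d)$ such factors, each contains $v$ once, and their other entries are uniform and independent of $G^-$. The corresponding $\omega$ in (1) has bounded exponential moments of every order. This substitution therefore changes the expectations below by $o(1)$.

**Proof of Proposition 3.** Let $z=L(G)/L(G^-)$. Then $z-1$ is the sum of $\prod_{f\in F}t_f\cdot\langle\prod_{f\in F}X_{f\setminus v}\rangle_{G^-}$ over the nonempty even sets $F$ of factors at $v$. Averaging over signs and tuples gives
$$\mathbb E(z-1)^2\le\mathbb E2^\Delta\cdot\mathbb E\langle R^k\rangle_{G^-}+o(1).$$
By (1) and Cauchy–Schwarz, $\mathbb E\langle R^k\rangle_{G^-}\le CQ_p^{1/2}$. Also $-\log z\le e^\omega|z-1|$. Finally, $G^-$ is a model on $p-1$ nodes with density at most $\alpha$, so $-\mathbb E\log L(G^-)\le D_{p-1}$ by (2). Together these give, locally uniformly in $\beta$,
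$$D_p-D_{p-1}\le CQ_p^{1/4}+o(1)\le C'(\partial_\beta D_p/p)^{1/4}+o(1).$$
Sum over $p$, average over $[\beta,\beta+\eta]$, and use Jensen's inequality and the monotonicity of $D_p$. For every $\eta\in(0,1]$, we get
$$\frac{g(\beta+\eta)-g(\beta)}\eta\ge\big(g(\beta)/C'\big)^4>0. \tag{9}$$

For fixed $G$, the second derivative of $-\log L$ in $\beta$ is at most $\sum_eJ_e^2$. So its derivative at $\beta$ is at least its difference quotient over $[\beta,\beta+\eta]$, minus $\frac\eta2\sum_eJ_e^2$. Take $\eta$ small, and apply (9) and Proposition 1. Then $-\partial_\beta\log L\ge2cp$ with probability $1-o(1)$, for some $c>0$. By (8), it follows that $\sum_e|J_ey_e|\ge cp$ with probability $1-o(1)$.

For $\gamma>0$, the Mecke formula now gives
$$c\,\mathbb P(\langle R^2\rangle_G\le\gamma)\le\alpha\,\mathbb E\big[\mathbf 1\{\langle R^2\rangle_{G+e}\le\gamma\}\,|J_e|\,|\langle X_e\rangle_G|\big]+o(1).$$
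By (1), we may replace the event on the right by $\{\langle R^2\rangle_G\le\gamma e^{4\beta|J_e|}\}$. The average of $|\langle X_e\rangle_G|$ over the tuple $e$ is at most $\langle R^2\rangle_G^{1/2}$. So the right side is $O(\sqrt\gamma)+o(1)$. ∎

We next record the pinning lemma and its consequences. Given a distribution $\mu$ and an arity $r$, choose $j$ uniformly from $\{0,\dots,m-1\}$, and choose independent uniform $r$-tuples $f_1,\dots,f_j$. The values of $X_{f_1},\dots,X_{f_j}$ partition $\{\pm1\}^V$ into at most $2^m$ *cells*. For a cell $C$, let $\operatorname{var}(C)$ be the largest variance under $\mu(\cdot\mid C)$ of a function $p^{-r}\sum_{f\in V^r}c(f)X_f$ with $|c|\le1$.

**Lemma 7.** $\mathbb E\sum_C\mu(C)\operatorname{var}(C)\le\sqrt{2/m}$.

*Proof.* The quantity $\operatorname{var}(C)$ is at most the average of $|\operatorname{Cov}(X_f,X_{f'}\mid C)|$ over $f,f'$. By Pinsker's inequality, each squared covariance is at most twice the corresponding mutual information. By the chain rule,
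$$\sum_{j<m}I(X_f;X_{f_{j+1}}\mid X_{f_1},\dots,X_{f_j})\le\log2,$$
where each $X_f$ is now the single bit given by the parity. Jensen's inequality finishes the proof. ∎

Call a distribution $\nu$ *$\eta$-pure* if $\operatorname{Var}_\nu R(\xi,X)\le\eta$ for all $\xi\in[-1,1]^V$. Write $h(\nu)$ for its mean vector, and $q(\nu)=R(h(\nu),h(\nu))$.

**Lemma 8.** *Let $\nu$ be $\eta$-pure, with $h=h(\nu)$ and $q=q(\nu)$. Then:*

*(i) $E_{\nu^{\otimes2}}|R-q|\le2\sqrt\eta$;*

*(ii) $p^{-s}\sum_{B\in V^s}(E_\nu X_B-h_B)^2\le4s\sqrt\eta$;*

*(iii) if $\nu'\le\Lambda\nu$, then $|q(\nu')-q|\le2\sqrt{\Lambda\eta}$.*

*Proof.* For (i), replace the two samples by $h$ one at a time. The left side of (ii) equals $ER(X,X')^s-2ER(X,h)^s+q^s$, and $u\mapsto u^s$ is $s$-Lipschitz on $[-1,1]$. For (iii), Cauchy–Schwarz gives $|R(\xi,h(\nu')-h)|\le\sqrt{\Lambda\eta}$. Take $\xi=(h+h(\nu'))/2$. ∎

**Proof of Proposition 4.** We prove the following claim: if $q_1\in(0,1)$ and $\psi>d\tau$ on $(0,q_1]$, then $W(G)$ is bounded below in probability.

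The claim suffices. A fraction $e^{-d}+o(1)$ of the nodes are isolated, so $W\to0$ in probability when $q_1>1-e^{-d}$. Hence $\psi$ must take the value $d\tau$. Choose $q_1$ slightly below the first point where it does. Since $\tau<1$, we have $\psi(q_1)<d$, which means $\phi(q_1)>q_1$.

*Setting up.* Suppose the claim fails. Along a subsequence there are $\gamma_p\downarrow0$ with $\mathbb P(W\le\gamma_p)$ bounded away from zero. Define $\Gamma(G)$ to be $1$ when $W\le\gamma_p$, to be $0$ when $W\ge\sqrt{\gamma_p}$, and to be linear in $\log W$ in between. By (1), $\Gamma(G)-\Gamma(G^-)\to0$ in probability. We will show that $\mathbb E\Gamma(G)\to0$, a contradiction.

Choose $q_2\in(q_1,1)$ with $\psi>d\tau$ on $(0,q_2]$, and put $\chi(q)=1/(1-\min\{q,q_2\})$. Form cells of arity $1$, with $m=m_p\to\infty$ so slowly that $m=o(p)$ and $2^m\gamma_p^{1/4}\to0$. The node $v$ is pinned with probability $o(1)$. Put $\mu=P_{G^-}$. Let $h^C,q_C$ be the quantities $h,q$ for $\mu(\cdot\mid C)$, and let $\tilde h^C,\tilde q_C$ be those for $P_G(\cdot\mid C)$.

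The nodes are exchangeable, so we may replace $(\tilde h_v^C)^2$ below by its average $\tilde q_C$ over the nodes. Since $\chi(q)(1-q)\le1$, this gives
$$\mathbb E\Big[\Gamma(G)\sum_CP_G(C)\,\chi(\tilde q_C)\big(1-(\tilde h^C_v)^2\big)\Big]\le\mathbb E\Gamma(G). \tag{10}$$

*Removing the node.* With products over the factors at $v$, define
$$z_C^\pm=E_\mu\Big[\prod_f(1\pm t_fX_{f\setminus v})\,\Big|\,C\Big],\qquad z_C=\frac{z_C^++z_C^-}2,\qquad z=\sum_C\mu(C)z_C .$$
Then $P_G(C)=\mu(C)z_C/z$ and $1-(\tilde h_v^C)^2=z_C^+z_C^-/z_C^2$.

Put $u_f^C=t_fh^C_{f\setminus v}$. When $C$ is drawn from $\mu$, Lemmas 7 and 8 give, in probability,
$$z_C^\pm=\prod_f(1\pm u_f^C)+o(1),\qquad\tilde q_C=q_C+o(1).$$
The numbers $z_C^\pm$, $z_C$ and $z$ lie in $[e^{-\omega},e^\omega]$, so the errors are uniformly integrable. The left side of (10) therefore equals
$$\mathbb E\Big[\Gamma(G^-)\sum_C\mu(C)\,\chi(q_C)\,\frac{\prod_f(1-(u_f^C)^2)}{z_C\,z}\Big]+o(1).$$

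Average over the signs of the couplings at $v$. The numerator does not change, while $z_C$ and $z$ both have mean $1$. The function $1/(xy)$ is convex on the positive quadrant, so by Jensen's inequality, dropping the denominator gives a lower bound. The remaining product has mean $\exp(-d\tau q_C^{k-1})$. Thus (10) implies
$$\mathbb E\Big[\Gamma(G^-)\sum_C\mu(C)\big(\chi(q_C)e^{-d\tau q_C^{k-1}}-1\big)\Big]\le o(1). \tag{11}$$

*Conclusion.* Suppose $\Gamma(G^-)>0$. By Lemma 8(i), a sufficiently pure cell with $q_C>q_2$ contributes at least $\mu(C)^2/2$ to $W(G^-)\le\sqrt{\gamma_p}$. Such cells have total mass $O(2^m\gamma_p^{1/4})=o(1)$. The cells that are not sufficiently pure have expected mass $o(1)$, by Lemma 7.

On $[0,q_2]$, the function $\chi(q)e^{-d\tau q^{k-1}}-1$ is continuous and vanishes at $0$. It is positive elsewhere on this interval, because $\psi>d\tau$. So (11) forces $\mathbb E[\Gamma(G^-)\sum_C\mu(C)q_C]\to0$.

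By Jensen's inequality and Lemma 8(i), $\langle R^2\rangle_{G^-}\le\sum_C\mu(C)q_C^2+o(1)$ in probability. Using (1), we conclude that $\Gamma(G)\langle R^2\rangle_G\to0$ in probability. Proposition 3 then gives $\mathbb E\Gamma(G)\to0$. ∎

**Proof of Lemma 4.** Let $\eta'>0$ be small. In this proof, $o(1)$ refers to $\eta'\to0$ and is uniform in $p$ and $\mu$.

Form cells of arity $k$. By Lemma 7, for large $m$, with probability at least $1-\eta$ the cells with $\operatorname{var}(C)>\eta'$ have total mass at most $\gamma/8$. Discard them, and also discard the cells of mass below $2^{-m}\gamma/8$. The discarded mass is at most $\gamma/4$. So two of the remaining conditional laws $\nu,\nu'$, possibly equal, satisfy $(\nu\otimes\nu')(|R|\ge q_1)\ge\gamma/2$.

Under either law, $R(\xi,X)^{k-1}R(\xi',X)$ has variance at most $\eta'$ for all $\xi,\xi'\in[-1,1]^V$. By the Efron–Stein inequality, $R^k$ has variance at most $2\eta'$ under $\nu\otimes\nu'$. Its mean is therefore at least $q_1^k-o(1)$. This mean is the average of $E_\nu X_f\,E_{\nu'}X_f$ over $f\in V^k$. By Cauchy–Schwarz, one of the two laws, say $\nu$, has
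$$E_{\nu^{\otimes2}}R^k\ge q_1^k-o(1). \tag{12}$$

Fix $\xi\in\{\pm1\}^V$ and $u>0$ with $E_\nu R(\xi,X)^k=u^k\ge q_1^k-o(1)$. Then $|R(\xi,X)|=u+o(1)$ in probability. Let $Y=\pm X$, with the sign chosen so that $R(\xi,Y)\ge0$. Since $k$ is even,
$$R(\xi,X)^{k-1}R(\xi',X)=|R(\xi,X)|^{k-1}R(\xi',Y).$$
Hence the law of $Y$ is $o(1)$-pure. Let $h$ be its mean. Lemma 8(i) and (12) give $R(h,h)\ge q_1-o(1)$. For tuples $B$ of even length, $X_B=Y_B$. So Lemma 8(ii) gives the required estimate, with $\nu$ in place of $P_\theta$ and $o(1)$ in place of $\eta$.

Finally, let $\theta_i$ be $M$ times the value of $X_{f_i}$ on the cell of $\nu$ for $i\le j$, and $0$ otherwise. Then $P_\theta$ is within $2^{m+3}e^{-2M}/\gamma$ of $\nu$ in total variation. Take $\eta'$ small and then $M$ large. ∎

**Proof of Lemma 5.** It suffices to treat the model with repetitions. Choose $\beta'\in(\beta,\beta_c)$. By (2), $\partial_\alpha D_p\le C\partial_\beta D_p$ on compact sets. Integrating along a segment, we find $\alpha'>0$ such that
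$$D_p(\alpha+\alpha',\beta)\le D_p(\alpha,\beta')=o(p).$$
Let $G^+=G\cup G'$, where $G'$ is an independent model of density $\alpha'$. By Proposition 1, $p^{-1}\log L(G^+)\to0$ in probability.

*Planting.* Define a law $\mathbb P^*$ by drawing $x^*$ uniformly and multiplying the intensity of each factor by $1+t_ex_e^*$. The total intensity is unchanged. So $G^+$ has density $L(G^+)$ with respect to $\mathbb P$, and $G$ has density $L(G)$. Moreover, the conditional law of $x^*$ given $G$ is $P_G$.

Fix $\eta_1>0$. For every $\eta_2>0$ and large $p$,
$$\mathbb P^*(\log L(G^+)\le\eta_1p/2)\ge\tfrac12e^{-\eta_2p}.$$
Given $x^*$, Proposition 1 applies under $\mathbb P^*$, and the law of $L$ does not depend on $x^*$. The last display therefore forces $\mathbb E^*\log L(G^+)\le3\eta_1p/4$. Hence $\mathbb P^*(L(G^+)>e^{\eta_1p})$ is exponentially small. As $\eta_1$ is arbitrary, events that are exponentially rare under $\mathbb P$ are exponentially rare under $\mathbb P^*$. This includes events involving a sample $x$ drawn from $P_G$.

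*Testing a sample.* Let $Z=\sum_{e\in G'}t_ex_e$ and $c_1=\alpha'\tau\eta^k/2$. Under $\mathbb P$, we have $\mathbb Ee^{sZ}\le e^{\alpha'ps^2}$ for $|s|\le1$. So the event $\{Z>c_1p\}$ is exponentially rare under both laws.

Under $\mathbb P^*$, given $(x^*,G,x)$, the variable $Z$ has mean $\alpha'p\tau R(x,x^*)^k$ and variance at most $\alpha'p$. By Chebyshev's inequality,
$$\mathbb E\big[L(G)\langle\mathbf 1\{|R|>\eta\}\rangle_G\big]=\mathbb P^*(|R(x,x^*)|>\eta)\le2\,\mathbb P^*(Z>c_1p)\le e^{-c_2p}$$
for some $c_2>0$. Finally, $\mathbb P(L(G)<e^{-c_2p/2})$ is exponentially small by Proposition 1, since $g(\beta)=0$. The lemma follows. ∎

**Proof of Lemma 6.** Here $G$ has no repetitions. Fix a small $\eta>0$. Let $y\in\{\pm1\}^r$ be the coordinatewise product of two samples from $P_{G_r}$. By exchangeability, $a_r(s)$ is the expected average of $y_S$ over all sets $S$ of size $s$.

The factors in $G\setminus G_r$ satisfy $\mathbb Ee^{4\omega}=e^{O(\ell^2)}$. By (1), Cauchy–Schwarz and Lemma 5, we have $|\sum_iy_i|\le\eta r$ except with exponentially small probability.

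First let $\ell<s\le\eta^2r$. We use the inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. If $|\sum_iy_i|\le\eta r$, it gives $|\prod_i(1+zy_i)|\le e^{2s}$ on the circle $|z|=s/(\eta r)$. By Cauchy's estimate,
$$\Big|\sum_{|S|=s}y_S\Big|\le e^{2s}(\eta r/s)^s\le(e^2\eta)^s\binom rs .$$
Hence $a_r(s)\le(e^2\eta)^\ell+e^{-cp}$.

Now let $s>\eta^2r$. By Proposition 1, at least $e^{-d}r/2$ nodes are isolated, except with exponentially small probability. A uniform $S$ misses all of them with probability at most $(1-e^{-d}/2)^s$. If $S$ contains one, then $\langle X_S\rangle_{G_r}=0$. So $a_r(s)$ is exponentially small.

Since $\eta$ was arbitrary and $\ell\ge\log p$, the lemma follows. ∎

## References

- D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.
- M. Aizenman, R. Sims and S. Starr. Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B*, 2003.
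- J. Bento and A. Montanari. On the trade-off between complexity and correlation decay in structural learning algorithms. arXiv:1110.1769, 2011. Short version in NIPS, 2009.
- G. Bresler. Efficiently learning Ising models on arbitrary graphs. STOC, 2015.
- G. Bresler, D. Gamarnik and D. Shah. Structure learning of antiferromagnetic Ising models. NIPS, 2014.
- G. Chandrasekaran and A. Klivans. Learning the Sherrington–Kirkpatrick model even at low temperature. arXiv:2411.11174, 2024.
- G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. arXiv:2506.00764, 2025.
- A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang and T. Kapetanopoulos. Charting the replica symmetric phase. *Comm. Math. Phys.*, 2018.
- A. Das and D. Kempe. Submodular meets spectral. ICML, 2011.
- S. Franz and M. Leone. Replica bounds for optimization problems and diluted spin systems. *J. Stat. Phys.*, 2003.
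- J. Gaitonde, A. Moitra and E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. STOC, 2025.
- L. Hamilton, F. Koehler and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. NIPS, 2017.
- C. Johnson, A. Jalali and P. Ravikumar. High-dimensional sparse inverse covariance estimation using greedy methods. AISTATS, 2012.
- A. Kalai, A. Samorodnitsky and S.-H. Teng. Learning and smoothed analysis. FOCS, 2009.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- A. Klivans and R. Meka. Learning graphical models using multiplicative weights. FOCS, 2017.
- F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová. Gibbs states and the set of solutions of random constraint satisfaction problems. *PNAS*, 2007.
- P.-L. Loh and M. Wainwright. Structure estimation for discrete graphical models: generalized covariance matrices and their inverses. *Ann. Statist.*, 2013.
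- M. Molloy. Cores in random hypergraphs and Boolean formulas. *Random Structures & Algorithms*, 2005.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- P. Netrapalli, S. Banerjee, S. Sanghavi and S. Shakkottai. Greedy learning of Markov network structure. arXiv:1202.1787, 2012.
- D. Panchenko and M. Talagrand. Bounds for diluted mean-fields spin glass models. *Probab. Theory Related Fields*, 2004.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
- G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 2015.
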